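# Routing Without Regret by a Triangle Inequality: A Short Proof of Convergence to Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum, Even-Dar, and Ligett proved that when the infinitesimal users of a congestion game have small regret, the time-average flow and most of the daily flows are approximate Nash equilibria. Their proof bounds the fluctuations of every edge latency over time. Later proofs of convergence use the convex potential of the game.

This note gives a proof that uses neither. One day's regret obeys an approximate triangle inequality, which follows from $4ab\le(a+b)^2$. One substitution into this inequality handles the time-average flow, and a second handles the daily flows. The bounds obtained are sharper than the original ones, and a two-path example matches them up to constant factors when the regret is small. We also supply a term that the original daily bound needs when the latencies are nearly constant.

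**Key words and phrases:** regret minimization, Nash equilibria, routing games, nonatomic congestion games

## 1 Introduction

A commuter has small *regret* if, over many days, her average travel time is not much above that of the best single route in hindsight. Simple online algorithms achieve this whatever the other commuters do. Equilibrium asks for more: on a given day, her route should be nearly the best one *for that day*. In general games, small regret for all players does not lead to equilibrium.

Blum, Even-Dar, and Ligett [2] showed that it does in the Wardrop model. Consider a game with $m$ edges, paths of at most $n$ edges, and non-decreasing latencies of slope at most $s$. Put $L=sn$, and suppose the users' average regret is at most $\varepsilon$. Define the *gap* of a flow as the average amount a user could save by switching to a cheapest path. Their main result has two parts:

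- The time-average flow has gap at most $\varepsilon+2\sqrt{\varepsilon L}$ [2, Theorem 4.1].
- All but a $\delta$ fraction of the daily flows have gap at most $\delta$, once $\varepsilon$ is of order $\delta^4/(sm^4+s^2n^2)$ [2, Theorem 5.1].

**Our Contribution** We derive both parts from one elementary lemma, for all nonatomic congestion games and under the same regret assumption. The time-average flow has gap at most $\varepsilon+\sqrt{2\varepsilon L}$ (Theorem 3.1). The fraction of days with gap at least $\delta$ is at most $2\varepsilon\max\{\delta,L\}/\delta^2$ (Theorem 4.1).

Let $D(x,y)$ be the regret of the population for playing flow $x$ rather than flow $y$, measured at the latencies of $x$. The lemma says that $D(x,z)\le D(x,y)+D(y,z)$, up to an error quadratic in $x-z$. The error does not depend on $y$. We can therefore choose the flows so that, averaged over time, one term on the right is the regret against a fixed flow and the other is zero.

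The whole argument is Lemma 3.2 and the short proofs of Theorems 3.1 and 4.1. Corollary 4.2 converts the daily bound to the parameters of [2], and Remark 4.3 explains a correction that the printed statement needs for very small $s$.

### 1.1 Regret and potential functions

The simplest earlier approach that we know uses the potential $\Phi(f)=\sum_e\int_0^{f_e}\ell_e(u)\,du$ of Beckmann, McGuire, and Winsten [1]. Krichene, Drighès, and Bayen [8] use it to prove convergence in the Cesàro sense. Koessler, Scarsini, and Tomala [7] show that in games with a convex potential, the empirical distribution of no-regret play approaches the set of mixtures of equilibria.

These are limit statements. Standard convex optimization turns them into bounds of the same order as ours, in four steps:

1. Show that $\Phi$ is convex and that its gradient is the latency vector.
2. Apply the tangent inequality against a minimizer, to bound the average of $\Phi(f^t)-\min\Phi$ by the regret.
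3. Apply Jensen's inequality, to pass to the time-average flow.
4. Prove a quadratic upper bound on $\Phi$, and apply it along a step toward the cheapest paths, to convert excess potential into gap.

Our proof keeps only the step toward the cheapest paths. A single inequality between real numbers replaces the potential, its minimizer, and the three estimates on it. The proof even applies to costs that have no potential (Remark 4.4).

Compared with [2], we need no bound on how latencies vary over time. This removes the five intermediate cost quantities, the Chebyshev, Jensen, and Cauchy–Schwarz inequalities, and the union bound over edges.

### 1.2 Related work

The ingredients are known. The estimate inside Lemma 3.2 is the coordinatewise case of a three-point inequality for cocoercive maps, used in the analysis of algorithms for variational inequalities. See Marcotte and Wu [9], and Verma [11], where the property is called partial relaxed monotonicity. Correa, Schulz, and Stier-Moses [4] bound the Price of Anarchy with a similar edge-by-edge estimate.

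The partial step toward a best response is that of Frank and Wolfe [6]. Our proof of Theorem 3.1 merges Minty's argument [10] with the fact that, for monotone maps, the average of a low-regret sequence is an approximate weak solution of the variational inequality (see [5, Proposition 4]).

The step we have not seen elsewhere is the choice of comparison flow in Theorem 4.1, which makes the same inequality control individual days.

Stronger convergence is known for particular algorithms, such as mirror descent [3]. Here, as in [2], only the regret is assumed to be small. None of the cited results is used in our proofs.

## 2 Preliminaries

### 2.1 Nonatomic congestion games

The game has a set $E$ of $m$ *edges* and finitely many user types. Type $i$ has mass $a_i$, with $\sum_i a_i=1$, and a nonempty family $\mathcal P_i$ of subsets of $E$ called *paths*. A *flow* distributes each mass $a_i$ over $\mathcal P_i$. We represent a flow by its vector of edge loads $x\in[0,1]^E$. Any convex combination of flows is a flow.

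Let $n\le m$ be the largest number of edges in a path, so that $\sum_e x_e\le n$ for every flow $x$. (In [2], $n$ is introduced as a bound on path latency. It is used as a bound on the number of edges in the proofs of their Lemmas 4.3 and 4.4.)

Edge $e$ has a latency function $\ell_e:[0,1]\to[0,1]$ that is non-decreasing with slope at most $s$:

$$0\le \ell_e(u)-\ell_e(v)\le s(u-v)\qquad\text{for } v\le u .$$

We set $L=sn$.

### 2.2 Regret-minimizing flows

For flows $x$ and $y$, define

$$D(x,y)=\sum_{e\in E}\ell_e(x_e)\,(x_e-y_e).$$

Write $\operatorname{avg}_t$ for $\frac1T\sum_{t=1}^T$. Directly from the definition,

$$\operatorname{avg}_t D(x,z^t)=0\qquad\text{whenever } x=\operatorname{avg}_t z^t. \tag{2.1}$$

Let $f^1,\dots,f^T$ be the daily flows, let $\hat f=\operatorname{avg}_t f^t$, and let $\varepsilon>0$. For $T\ge T_\varepsilon$, the regret hypothesis [2, Assumption 2.7] reads

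$$\operatorname{avg}_t\sum_{e}\ell_e(f^t_e)f^t_e\;\le\;\varepsilon+\sum_i a_i\min_{P\in\mathcal P_i}\operatorname{avg}_t\sum_{e\in P}\ell_e(f^t_e).$$

With edge costs held fixed, a cheapest flow sends each type along a cheapest path. The hypothesis is therefore equivalent to the following.

**Assumption 2.1.** For every flow $g$, we have $\operatorname{avg}_t D(f^t,g)\le\varepsilon$.

### 2.3 Approaching Nash equilibria

**Definition 2.2.** The *gap* of a flow $x$ is

$$\operatorname{gap}(x)=\max_{\text{flows } b}D(x,b)=\sum_e\ell_e(x_e)x_e-\sum_i a_i\min_{P\in\mathcal P_i}\sum_{e\in P}\ell_e(x_e).$$

Following [2, Definition 2.8], we call $x$ *average-$\delta$-Nash* if $\operatorname{gap}(x)\le\delta$.

## 3 Infinitesimal users: The time-average flow

**Theorem 3.1.** *Under Assumption 2.1,*

$$\operatorname{gap}(\hat f)\le\varepsilon+\sqrt{2\varepsilon L}.$$

We first prove the triangle inequality. For each flow $x$, fix a flow $b$ with $D(x,b)=\operatorname{gap}(x)$. For $\lambda\in[0,1]$, the *$\lambda$-shift* of $x$ is the flow $(1-\lambda)x+\lambda b$. It moves a $\lambda$ fraction of the users to cheapest paths.

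**Lemma 3.2.** *Let $z$ be the $\lambda$-shift of $x$. Then for every flow $y$,*

$$\lambda\operatorname{gap}(x)\;\le\;D(x,y)+D(y,z)+\frac{\lambda^2L}{2}.$$

*Proof.* Since $x-z=\lambda(x-b)$, the left side equals $D(x,z)$. Write $\ell_e(x_e)-\ell_e(y_e)=\sigma_e(x_e-y_e)$ with $0\le\sigma_e\le s$. A product of two reals is at most a quarter of the square of their sum, so

$$D(x,z)-D(x,y)-D(y,z)=\sum_e\sigma_e\,(x_e-y_e)(y_e-z_e)\le\frac s4\sum_e(x_e-z_e)^2 .$$

Finally, $(x_e-z_e)^2=\lambda^2(x_e-b_e)^2\le\lambda^2(x_e+b_e)$, and these terms sum to at most $2n\lambda^2$. □

*Proof of Theorem 3.1.* Apply the lemma with $x=\hat f$ and $y=f^t$, and average over $t$. The term $D(\hat f,f^t)$ averages to $0$ by (2.1). The term $D(f^t,z)$ averages to at most $\varepsilon$ by Assumption 2.1. Hence for all $\lambda\in(0,1]$,

$$\operatorname{gap}(\hat f)\le\frac{\varepsilon}{\lambda}+\frac{\lambda L}{2}.$$

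Take $\lambda=1/(1+r)$, where $r=\sqrt{L/(2\varepsilon)}$. The right side is then at most $\varepsilon(1+r)+\varepsilon r=\varepsilon+\sqrt{2\varepsilon L}$. □

This proves [2, Theorem 4.1], with $\sqrt2$ in place of the constant $2$.

## 4 Infinitesimal users: Bounds on most timesteps

For the daily flows, the two $D$ terms in Lemma 3.2 exchange roles. The first becomes the regret, and the second averages to zero.

**Theorem 4.1.** *Under Assumption 2.1, for every $\delta>0$, the fraction $p$ of days with $\operatorname{gap}(f^t)\ge\delta$ satisfies*

$$p\le\frac{2\varepsilon\max\{\delta,L\}}{\delta^2}.$$

*Proof.* Call these days *bad*. Put $\lambda=\delta/\max\{\delta,L\}$, so that $\lambda\le1$ and $\lambda L\le\delta$. Let $z^t$ be the $\lambda$-shift of $f^t$ on bad days, and its $0$-shift on the other days. Let $g=\operatorname{avg}_t z^t$. Lemma 3.2 with $x=f^t$ and $y=g$ gives

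$$D(f^t,g)+D(g,z^t)\;\ge\;\begin{cases}\lambda\delta-\lambda^2L/2\;\ge\;\lambda\delta/2&\text{on bad days,}\\[2pt] 0&\text{on the other days.}\end{cases}$$

By Assumption 2.1 and (2.1), the left side averages to at most $\varepsilon$. Thus $p\lambda\delta/2\le\varepsilon$. □

It remains only to express this bound in the forms used in [2].

**Corollary 4.2.** *Suppose Assumption 2.1 holds, and let $\delta,\eta>0$.*

*(a) If $\varepsilon\le\delta^3/(2\max\{\delta,L\})$, then $f^t$ is average-$\delta$-Nash on all but a $\delta$ fraction of days.*

*(b) If $\varepsilon\le\eta^5/(2\max\{\eta^2,L\})$, then on all but an $\eta$ fraction of days, at most an $\eta$ fraction of the users can save more than $\eta$ by changing paths.*

*(c) Let $q=(s\varepsilon)^{1/4}$ and $\theta=\varepsilon+2\sqrt{\varepsilon L}+2m^{3/4}q$. Then $f^t$ is average-$\theta$-Nash on all but a $\max\{mq,\,2\varepsilon/\theta\}$ fraction of days. This maximum equals $mq$ whenever $s\ge\varepsilon/m^{7/2}$.*

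*Proof.* Part (a) is immediate from Theorem 4.1.

For (b), take $\delta=\eta^2$ in Theorem 4.1. The gap is the mean of the users' possible savings, which are non-negative. So if more than an $\eta$ fraction can save more than $\eta$, the gap exceeds $\eta^2$.

For (c), Theorem 4.1 bounds the fraction by $\max\{2\varepsilon L/\theta^2,\,2\varepsilon/\theta\}$. The claim is clear if $q=0$ or $q\ge1$. Otherwise we use $\theta\ge2m^{3/4}q$ and $\varepsilon L=nq^4$ to get

$$\frac{2\varepsilon L}{\theta^2}\le\frac{nq^2}{2m^{3/2}}\le mq .$$

If $s\ge\varepsilon/m^{7/2}$, then $\varepsilon\le m^{7/4}q^2$, and so $2\varepsilon/\theta\le mq$ as well. □

Part (b) is the main result as phrased in the introduction of [2]. Part (c) gives the first assertion of [2, Theorem 5.1]. Part (a) gives the second: if $\delta\le1$ and $s\ge\delta^2/m^4$, then $\delta\max\{\delta,L\}\le sm^4$, so

$$\varepsilon\le\frac{\delta^4}{2(sm^4+s^2n^2)}$$

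suffices.

**Remark 4.3 (Nearly constant latencies).** Theorem 5.1 of [2] is printed with exceptional fraction $mq$ and no lower bound on $s$. In that form it fails for very small $s$.

Take two parallel links whose latencies at load $u$ are $0$ and $\gamma-s+su$, where $s,\varepsilon\le\gamma\le1$. Send everyone along the second link on an $\varepsilon/\gamma$ fraction of days, and along the first link otherwise. The regret is $\varepsilon$, and an $\varepsilon/\gamma$ fraction of days have gap $\gamma$. With $\gamma=1$, $\varepsilon=10^{-2}$, and $s=10^{-10}$, one day in a hundred has gap $1$, although $mq=0.002$ and $\theta<0.02$.

Taking $\gamma$ just above $\theta$ shows that the term $2\varepsilon/\theta$ in (c) is necessary up to the factor $2$. Taking $\gamma$ just above $\delta$ shows that the conclusion of (a) requires $\varepsilon\le\delta^2$, however small $s$ is. So the second printed assertion also needs a lower bound on $s$. Theorem 4.1 above needs none.

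**Remark 4.4 (Costs without a potential).** Suppose the latency vector $\ell(x)$ may depend on the whole flow, and set $D(x,y)=\ell(x)\cdot(x-y)$. Assume that $\ell$ is *cocoercive*: for some $s>0$, every difference $w=\ell(x)-\ell(y)$ satisfies $\|w\|^2\le s\,w\cdot(x-y)$. Such a map need not be a gradient. Still,

$$D(x,z)-D(x,y)-D(y,z)=w\cdot(y-z)\le w\cdot(x-z)-\frac{\|w\|^2}{s}\le\frac s4\|x-z\|^2 .$$

Hence Lemma 3.2 and both theorems hold unchanged.

## 5 Dependence on regret and slope

The conclusions of [2] ask whether the bounds for general latencies can be improved. Theorem 4.1 improves the daily bound and removes its dependence on $m$. The next example shows that for small regret, Assumption 2.1 allows only constant-factor improvements beyond ours.

**Proposition 5.1.** *Let $n\ge1$, $s>0$, and $0<d\le\min\{1/6,\,1/(2s)\}$, and let $p\in(0,1]$ be rational. Put $\varepsilon=2pLd^2$ and $\delta=Ld/2$. There is a routing game with a series of flows satisfying Assumption 2.1 in which a fraction $p=\varepsilon L/(8\delta^2)$ of days have gap at least $\delta$. If $p=1$, then also $\operatorname{gap}(\hat f)\ge\sqrt{\varepsilon L/8}$.*

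*Proof.* Join a source to a sink by two disjoint paths of $n$ edges each. Describe a flow by its *offset* $u$, where the first path carries $1/2+u$. Let $c(u)$ be the point of $[-d,d]$ nearest to $u$. Give each edge of the first path latency $s(d+c(u))$, and each edge of the second path constant latency $sd$. The latency of the first path minus that of the second is then $Lc(u)$.

Use offset $-d$ on a $p/2$ fraction of days, offset $3d$ on another $p/2$ fraction, and offset $0$ on the rest. The regret against any fixed flow, of offset $v$, is

$$\frac p2(-Ld)(-d-v)+\frac p2(Ld)(3d-v)=2pLd^2=\varepsilon .$$

Whenever $|u|\ge d$, more than half of the users are on a path that costs $Ld$ more than the other, so the gap is at least $\delta$. This happens on a $p$ fraction of days. If $p=1$, then $\hat f$ has offset $d$, and so its gap is at least $\delta=\sqrt{\varepsilon L/8}$. □

## 6 Conclusions

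Both parts of the convergence theorem of Blum, Even-Dar, and Ligett follow from one approximate triangle inequality. Each part uses the regret assumption once. For the time-average flow, the comparison is with the shift of the average. For the daily flows, it is with the average of the shifts.

Suppose the regret after $T$ days is at most $K/\sqrt T$, and let $\delta\le L$. Then the time-average flow is average-$\delta$-Nash after $O(K^2L^2/\delta^4)$ days. All but a $\delta$ fraction of the daily flows are average-$\delta$-Nash after $O(K^2L^2/\delta^6)$ days, whereas the bound in [2] grows as $\delta^{-8}$. Proposition 5.1 limits only what follows from the regret bound alone, so particular algorithms may converge faster.
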